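# Nondegenerate Followers with Exponentially Many Pieces Are Hard Even for a Leader without Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the follower of a linear two-level program, and give the leader only the variables that enter the follower's constraints, possibly a single one. The leader may impose linear constraints on the variables of both players. We ask which followers can then produce a hard problem. If the follower's value function has $N$ linear pieces, $N$ linear programs suffice once the pieces are known. We prove a converse for every nondegenerate follower. For any sequence of such followers with polynomial size and exponentially many pieces, feasibility is NP-hard under non-uniform reductions. Under a non-uniform exponential time hypothesis, a class of nondegenerate followers admits circuits of quasi-polynomial size if and only if $N$ is quasi-polynomial. The proof rests on a theorem about arbitrary families of sets of equal size, which also applies to arbitrary sets of vertices of simple polytopes.

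**Key words.** Linear two-level program, value function, parametric linear programming, computational complexity, uniform set system, shattering.

## 1. Introduction

In a linear two-level program a leader chooses $x\in R^p$, and a follower answers with an optimal solution $y\in R^q$ of a linear program that depends on $x$:

$$\mathbf{(P)}\quad \min\ c_1^Tx+d_1^Ty \tag{1}$$

$$\text{s.t. } A_1x+B_1y\le g_1, \tag{2}$$

where $y$ solves

$$\mathbf R(x):\quad \min\{d_2^Ty:\ A_2x+B_2y\le g_2\}. \tag{3}$$

All data are rational, and sign conditions are counted among the $m$ rows of (3). By a *follower* we mean the data of (3). We write $L$ for their encoding length and $\varphi(x)$ for the optimal value of $\mathbf R(x)$.

Tuy, Migdalas and Värbrand [22] treated (**P**) as a linear program with the reverse convex constraint $d_2^Ty\le\varphi(x)$. This constraint depends only on $A_2x$ and $d_2^Ty$. They therefore worked in a quotient space of dimension at most $1+\operatorname{rank}A_2$, and they attributed the difficulty of (**P**) to the follower's program.

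Their reduction suggests a question about one follower at a time. Suppose that nothing is left to factor out on the leader's side. The follower is fixed, and the leader has the $p$ variables of (3) and no others, perhaps with $p=1$. Only (1) and (2) remain to be chosen. *Which followers can still produce a hard problem?*

One group of earlier results establishes hardness. Problem (**P**) is NP-hard [10], even strongly [8]. Sugishita and Carvalho [21] proved NP-completeness with one leader variable and no constraints (2) apart from bounds. Their follower is designed to decode the digits of that variable.

A second group restricts the dimensions of the follower. The problem is polynomial when the number of its variables or constraints is fixed [4, 11], and Buchheim and Duer [3] have studied the parameterized complexity of these cases. The lower bounds in both groups use followers built for the purpose. They say nothing about a follower that is handed to us.

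A third group concerns long paths in linear programming. The function $\varphi$ can have exponentially many linear pieces even when $p=1$ [17]. Questions about the path of the simplex method can be NP-hard [5] or PSPACE-complete [6]. In these hardness results, too, the linear program is built from the instance to be encoded.

We show that no special design is needed. Let $N$ be the number of linear pieces of $\varphi$. For **every** nondegenerate follower, constraints (2) in the variables $x,y$ alone can encode satisfiability for formulas of size nearly $\ln N$, up to a factor polylogarithmic in $m$. The reduction is non-uniform, since it uses advice that depends on the follower. It has quasi-polynomial size in general, and polynomial size in the form needed for NP-hardness when $N$ is exponential. Since $N$ linear programs always suffice, $N$ determines the complexity on the quasi-polynomial scale, under a standard type of hypothesis, whatever the rank of $A_2$. Classifications of this kind are familiar in constraint satisfaction [7, 14]. We know of no published one for two-level programs.

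The obstacle is that a leader without auxiliary variables cannot evaluate circuits by linear inequalities, as is done for instance in [3]. We use only constraints saying that some inequality in a given subset of (3) is slack. This leads to a question about an arbitrary family of sets of equal size. For the maximal cliques of a graph, the structure one needs is supplied by Balas and Yu [1]. Berkowitz [2] showed that monotone circuits can simulate negation on sets of equal size, but his construction counts, which short conjunctions of clauses cannot do. Our substitute is a random monotone test that every member of the family passes with probability exactly $1/2$.

Several other ingredients are borrowed. Sampling at rate about $1/D$ to detect Hamming distance $D$ is used in [12]. The passage from separated families to shattered sets is in the spirit of [15], and our shattering lemma adapts Pajor's induction [18]. The last step decodes lists as in [13] and invokes the PCP theorem of Moshkovitz and Raz [16].

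Section 2 describes the feasible set and states the main theorem. Section 3 reduces it to a statement on set families. Sections 4 and 5 extract the required structure from such a family. Section 6 gives the reduction and its consequences, and Section 7 contains two examples.

## 2. General Properties

Write $[m]=\{1,\dots,m\}$ and

$$s(x,y)=g_2-A_2x-B_2y,\qquad Z=\{(x,y):\ s(x,y)\ge0\}.$$

Let $X$ be the projection of $Z$ on the $x$-space. We assume that $\mathbf R(x)$ has an optimal solution for some $x$. Then it has one for all $x\in X$, and $\varphi$ is convex and polyhedral on $X$. Write

$$\varphi=\max\{\ell_1,\dots,\ell_N\}\quad\text{on }X,$$

with affine functions $\ell_j$ and with $N$ as small as possible. We call $N$ the *number of pieces*. Define

$$F_j=\{(x,y)\in Z:\ d_2^Ty=\ell_j(x)\},\qquad S_j=\{i\in[m]:\ s_i\not\equiv0\text{ on }F_j\}.$$

**PROPOSITION 1.** *The pairs $(x,y)$ such that $y$ solves $\mathbf R(x)$ form the set $F=F_1\cup\dots\cup F_N$. The sets $S_j$ are distinct, and*

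$$F_j=\{(x,y)\in Z:\ s_i(x,y)=0\ \ (i\notin S_j)\}.$$

*Hence, given $S_1,\dots,S_N$, problem* (**P**) *can be solved by $N$ linear programs.*

*Proof.* On $Z$ we have $d_2^Ty\ge\varphi(x)\ge\ell_j(x)$. So $F_j$ is a face of $Z$, and $d_2^Ty=\varphi(x)$ holds exactly on the union of these faces. A face is determined by the inequalities that are tight throughout it.

The projection of $F_j$ is $X_j=\{x\in X:\varphi(x)=\ell_j(x)\}$. By minimality of $N$, the set $X_j$ contains a point at which $\ell_j$ is the only maximizer. Thus $\dim X_j=\dim X$, and the faces $F_j$ are distinct. Finally, (**P**) is solved by minimizing (1) over each $F_j$ subject to (2). □

We call the follower *nondegenerate* if, for all $x$ in a dense subset of $X$, the program $\mathbf R(x)$ has a unique optimal solution and exactly $q$ constraints are active there. This holds for generic $d_2$ and $g_2$.

**PROPOSITION 2.** *For a nondegenerate follower, $|S_j|=m-q$ for all $j$.*

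*Proof.* Since $\dim X_j=\dim X$, the relative interior of $X_j$ contains a point $x$ of the dense subset. This relative interior is the projection of the relative interior of $F_j$ ([19], Theorem 6.6). So the unique solution $y$ of $\mathbf R(x)$ gives a relative interior point $(x,y)$ of $F_j$. The constraints active there are exactly those outside $S_j$. □

This is the only consequence of nondegeneracy that we use. We can now state the main result. Throughout, $\gamma$ belongs to $\{1/2,1/3,1/4,\dots\}$.

**THEOREM 1.** *There are an absolute constant $c$, a function $\mu(n)=n^{1+o(1)}$ and an algorithm with the following property. For every nondegenerate follower and every $\gamma$ there is an advice string, depending only on the follower and on $\gamma$, such that the algorithm turns each 3-CNF formula of size $n$ satisfying*

$$\mu(n)\le\gamma^c\,m^{-\gamma}\ln N \tag{4}$$

*into a system* (2) *in the variables $x,y$. Problem* (**P**) *is then feasible if and only if the formula is satisfiable. The length of the advice and the running time are at most $m^{\gamma^{-c}}L^c$.*

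NOTE. It matters that (2) may involve $y$ other than through $d_2^Ty$. Suppose that $p=1$ and that (2) describes a bounded polygon in the quotient plane of [22], with coordinates $x$ and $\tau=d_2^Ty$. Intersect the polygon with the strip $x\in X$. The concave function $\tau-\varphi(x)$ has a zero there exactly when its maximum is nonnegative and its minimum is nonpositive. The first condition is a linear program, and the second is checked at the vertices. So this case is polynomial for every follower.

## 3. Preliminary Transformations

A *clause* is a subset $K$ of $[m]$. A set $S\subset[m]$ *satisfies* a family $\Psi$ of clauses if it meets each of them.

**PROPOSITION 3.** *One can compute from $L$, in time polynomial in $L$, a rational $\delta>0$ such that the following holds for every family $\Psi$. The system*

$$\sum_{i\in K}s_i(x,y)\ge\delta\qquad(K\in\Psi) \tag{5}$$

*has a solution in $F$ if and only if some $S_j$ satisfies $\Psi$.*

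*Proof.* For each $j$, maximize $\theta\le1$ subject to $(x,y)\in Z$, $s_i=0$ for $i\notin S_j$, and $s_i\ge\theta$ for $i\in S_j$. A relative interior point of $F_j$ shows that the optimal value is positive. It is rational, and its size is bounded by a fixed polynomial $\pi(L)$ ([20], Chapter 10). Put $\delta=2^{-\pi(L)}$.

If $S_j$ satisfies $\Psi$, an optimal point of this linear program solves (5). Conversely, if a point of $F_j$ solves (5), then each $K\in\Psi$ contains an index with $s_i>0$, and this index lies in $S_j$. □

By Propositions 1–3, Theorem 1 follows, after enlarging $c$, from the next statement.

**THEOREM 2.** *There are an absolute constant $c$, a function $\mu(n)=n^{1+o(1)}$ and an algorithm with the following property. Let $\mathcal S$ be any family of $N$ subsets of $[m]$, all of the same size. Given advice depending only on $\mathcal S$ and $\gamma$, the algorithm turns each 3-CNF formula of size $n$ satisfying* (4) *into a family $\Psi$ of clauses. Some member of $\mathcal S$ satisfies $\Psi$ if and only if the formula is satisfiable. The length of the advice and the running time are at most $m^{\gamma^{-c}}$.*

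The clauses will be assembled from *tests*. A test is a property of a set $S$ that has one of the two forms "$S\cap W\ne\emptyset$" and "$W\subset S$", for a fixed $W\subset[m]$.

**PROPOSITION 4.** *A monotone Boolean function of $w$ tests is equivalent to a family of at most $(2m)^w$ clauses.*

*Proof.* For each assignment of truth values on which the function is false, form the disjunction of the tests that are false in this assignment. By monotonicity, the function is the conjunction of these at most $2^w$ disjunctions.

Consider one such disjunction. Let $K_0$ be the union of the sets of its tests of the first form, and let $W_1,\dots,W_r$ be the sets of its tests of the second form. The disjunction is equivalent to the at most $m^w$ clauses $K_0\cup\{i_1,\dots,i_r\}$ with $i_1\in W_1,\dots,i_r\in W_r$. □

## 4. Finding a Separated Subfamily and a Balanced Test

From now on $\mathcal S$ is as in Theorem 2. Because its members have equal size,

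$$\rho(S,S')=|S\setminus S'|=|S'\setminus S|$$

is a metric on $\mathcal S$. For $T\subset[m]$ put $\mathcal S_T=\{S\in\mathcal S:\ T\subset S\}$. Singleton clauses can confine the search to $\mathcal S_T$. We choose $T$ so that a well separated subfamily accounts for a share of order $\gamma$ of $\ln|\mathcal S_T|$.

**PROPOSITION 5.** *Suppose that $\gamma m^{-\gamma}\ln N\ge8$. There exist a number $\kappa$ with $m^{-\gamma}\ln N\le\kappa\le\ln N$, an integer $D\ge1$, sets $S^0\in\mathcal S$ and $T\subset S^0$, and a family $\mathcal A\subset\mathcal S_T$ such that:*

1. *$\rho(S,S^0)\le D$ and $\rho(S,S')>D/2$ for all distinct $S,S'\in\mathcal A$;*
2. *$|\mathcal A|\ge e^{\gamma\kappa/8}$ and $|\mathcal S_T|\le e^{11\kappa}$.*

*Proof.* Let $\mathcal B(S,r)$ be the closed ball in $\mathcal S$ with center $S$ and radius $r$. Choose $S^0\in\mathcal S$ and $D\in[m]$ to maximize $D^{-\gamma}\ln|\mathcal B(S^0,D)|$, and put $\kappa=\ln|\mathcal B(S^0,D)|$. Comparison with the radius $m$ gives $\kappa\ge m^{-\gamma}\ln N$, so $\gamma\kappa\ge8$. Distances are integers and balls of radius less than 1 are singletons. Hence

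$$|\mathcal B(S,uD)|\le\exp(\kappa u^\gamma)\qquad(S\in\mathcal S,\ u\ge0). \tag{6}$$

Let $\mathcal A_0$ be a maximal subfamily of $\mathcal B(S^0,D)$ whose pairwise distances exceed $D/2$. The balls of radius $D/2$ around its members cover $\mathcal B(S^0,D)$. By (6),

$$|\mathcal A_0|\ge\exp\big((1-2^{-\gamma})\kappa\big)\ge e^{\gamma\kappa/2}.$$

Form $T$ by taking each element of $S^0$ independently with probability $1-e^{-\gamma\kappa/(4D)}$. A set $S\in\mathcal S$ contains $T$ with probability $\exp(-\gamma\kappa\rho(S,S^0)/(4D))$. Therefore

$$\mathbb E\,|\mathcal A_0\cap\mathcal S_T|\ge e^{\gamma\kappa/4}.$$

To bound $\mathbb E|\mathcal S_T|$, group the sets according to $(u-1)D\le\rho(S,S^0)\le uD$ for $u=1,2,\dots$. The function $u^\gamma-\gamma u/8$ has its maximum at $u=8^{1/(1-\gamma)}\le64$, so it never exceeds 8. By (6),

$$\mathbb E\,|\mathcal S_T|\le\sum_{u\ge1}\exp\Big(\kappa u^\gamma-\frac{\gamma\kappa(u-1)}4\Big)\le e^{9\kappa}\sum_{u\ge1}e^{-\gamma\kappa u/8}\le e^{9\kappa}.$$

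Consequently some $T$ satisfies

$$|\mathcal A_0\cap\mathcal S_T|-\tfrac12e^{-9\kappa}|\mathcal S_T|\ \ge\ e^{\gamma\kappa/4}-\tfrac12\ \ge\ e^{\gamma\kappa/8}.$$

Put $\mathcal A=\mathcal A_0\cap\mathcal S_T$. Then $|\mathcal A|\ge e^{\gamma\kappa/8}$, and $|\mathcal S_T|\le2e^{9\kappa}|\mathcal A|\le2e^{10\kappa}\le e^{11\kappa}$. □

A monotone test tends to favor sets with many elements in the places that it inspects. The next construction removes this bias exactly, because each element gained outside $S^0$ is paid for by one lost inside.

**PROPOSITION 6.** *There is a random test such that every $S\in\mathcal S$ passes with probability exactly $1/2$, while any two distinct members of $\mathcal A$ both pass with probability at most $15/32$.*

*Proof.* Form $W$ by taking each element of $[m]$ independently with probability $1/(4D)$. Toss a fair coin, and use one of the tests

$$S\cap(W\setminus S^0)\ne\emptyset\quad\text{(heads)},\qquad W\cap S^0\subset S\quad\text{(tails)}.$$

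Let $z=(1-1/(4D))^{\rho(S,S^0)}$. Since $|S\setminus S^0|=|S^0\setminus S|$, the set $S$ passes the first test with probability $1-z$ and the second with probability $z$. This proves the first assertion.

For distinct $S,S'\in\mathcal A$ put

$$Y=(S\cup S')\setminus S^0,\qquad Y'=S^0\setminus(S\cap S').$$

Both sets have at most $2D$ elements. Each element $i$ of the symmetric difference of $S$ and $S'$ lies in $Y$ or in $Y'$. In the first case consider the event "heads and $W\cap Y=\{i\}$". In the second consider "tails and $W\cap Y'=\{i\}$".

On this event exactly one of $S,S'$ passes. Its probability is at least

$$\frac12\cdot\frac1{4D}\Big(1-\frac1{4D}\Big)^{2D}\ge\frac1{16D}.$$

The events for different $i$ are disjoint, and there are $2\rho(S,S')>D$ of them. So exactly one set passes with probability at least $1/16$, and both pass with probability at most $\frac12(1-\frac1{16})$. □

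## 5. Construction of the Lists

We now simulate many variables with values in $[k]$. Every assignment will be realized by some member of $\mathcal S_T$. A member may give several values to the same variable, but only few on average.

Let $\mathcal C\subset\{0,1,\dots,M\}^h$, and let $f_1,\dots,f_h:[M]\to[k]$ be maps. Say that $\mathcal C$ *shatters* $J\subset[h]$ if for every $\sigma\in[k]^J$ there is $\xi\in\mathcal C$ with $\xi_i\ne0$ and $f_i(\xi_i)=\sigma_i$ for all $i\in J$. In particular, the empty set is shattered exactly when $\mathcal C\neq\emptyset$.

**PROPOSITION 7.** *If $\mathcal C\neq\emptyset$, there are maps $f_i$ and a shattered set $J$ with*

$$(4k^2)^h(2M)^{|J|}\ge|\mathcal C|.$$

*Proof.* Choose the maps independently and uniformly at random. Let $\Phi(\mathcal C)$ be the sum of $(2M)^{|J|}$ over all shattered $J$. There are only $2^h$ sets $J$, so it suffices to prove

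$$\mathbb E\,\Phi(\mathcal C)\ge|\mathcal C|/(2k^2)^h .$$

We use induction on $h$, allowing empty families. The case $h=0$ is clear.

For $v=0,\dots,M$, let $\mathcal C_v$ consist of the vectors of $\mathcal C$ ending in $v$, with the last coordinate deleted. Fix $f_1,\dots,f_{h-1}$ and $J\subset[h-1]$, and let $I$ be the set of those $v$ for which $\mathcal C_v$ shatters $J$.

If $I\ne\emptyset$, then $\mathcal C$ shatters $J$. If $|I|>2k^2$, then $f_h$ maps $I\setminus\{0\}$ onto $[k]$ with probability at least $1-ke^{-2k}\ge1/2$, and in that case $\mathcal C$ also shatters $J\cup\{h\}$.

The expected contribution of $J$ and $J\cup\{h\}$ to $\Phi(\mathcal C)$ is therefore at least $(2M)^{|J|}$ when $1\le|I|\le2k^2$. It is at least $(2M)^{|J|}(1+M)$ when $|I|>2k^2$. As $|I|\le M+1$, the contribution is always at least $(2M)^{|J|}|I|/(2k^2)$. Summing over $J$ gives

$$\mathbb E\,\Phi(\mathcal C)\ge\frac1{2k^2}\sum_{v}\mathbb E\,\Phi(\mathcal C_v),$$

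which completes the induction. □

**PROPOSITION 8.** *Let $t\ge1000$ and $k\ge1$ be integers with $4k^2\le e^{t/100}$ and $\gamma m^{-\gamma}\ln N\ge t$. There exist a set $T\subset[m]$, an index set $J$ with*

$$\frac{\gamma m^{-\gamma}\ln N}{200\,t}\le|J|\le m,$$

*and properties $Q_{i\sigma}$ $(i\in J,\ \sigma\in[k])$ such that:*

1. *for each $i$, the properties $Q_{i1},\dots,Q_{ik}$ are monotone functions of the same $t^22^t$ tests;*
2. *for every $\sigma\in[k]^J$, some $S\in\mathcal S_T$ has all the properties $Q_{i\sigma_i}$, $i\in J$;*
3. *no $S\in\mathcal S_T$ has more than $\Gamma|J|$ of the properties, where $\Gamma=2600\,t/\gamma$.*

*Proof.* Take $\kappa,T,\mathcal A$ from Proposition 5, and put

$$h=\lfloor\gamma\kappa/t\rfloor\ge\gamma\kappa/(2t),\qquad M=t2^t.$$

For $i\in[h]$ and $v\in[M]$, let $P_{iv}$ be the conjunction of $t$ tests drawn as in Proposition 6. All tests are drawn independently.

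For a fixed $S\in\mathcal S_T$, each $P_{iv}$ holds with probability $2^{-t}$. The number $H$ of those that hold satisfies

$$\mathbb E\,e^{H}=\big(1+(e-1)2^{-t}\big)^{hM}\le e^{2ht}\le e^\kappa .$$

Thus $H\ge13\kappa$ has probability at most $e^{-12\kappa}$. Since $|\mathcal S_T|\le e^{11\kappa}$, with probability at least $3/4$ every $S\in\mathcal S_T$ satisfies fewer than $13\kappa$ of the conjunctions.

Let $\xi_i(S)$ be the least $v$ such that $S$ satisfies $P_{iv}$, and let $\xi_i(S)=0$ if there is none. For distinct $S,S'\in\mathcal A$,

$$\Pr[\xi_i(S)=\xi_i(S')]\le(1-2^{-t})^M+M(15/32)^t\le e^{-t}+t(15/16)^t\le e^{-t/20},$$

where the last inequality uses $t\ge1000$. These events are independent for different $i$.

Fix $\lceil e^{ht/50}\rceil$ members of $\mathcal A$, which is possible because $ht\le\gamma\kappa$. The probability that two of them have the same vector $\xi=(\xi_1,\dots,\xi_h)$ is at most $2e^{ht/25}e^{-ht/20}<1/4$.

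We may therefore fix the tests so that the bound $13\kappa$ holds and these vectors are distinct. Apply Proposition 7 to the family of these vectors. From $4k^2\le e^{t/100}$ and $2M\le e^t$ we obtain

$$e^{ht/100}\,e^{t|J|}\ge e^{ht/50}.$$

Hence $|J|\ge h/100\ge\gamma\kappa/(200t)$. Also $|J|\le\kappa\le\ln N\le m$.

Let $Q_{i\sigma}$ be the disjunction of the $P_{iv}$ with $f_i(v)=\sigma$. Assertion 1 is clear, and assertion 2 holds because $J$ is shattered. Each $P_{iv}$ occurs in only one $Q_{i\sigma}$. So a member of $\mathcal S_T$ has at most $13\kappa\le\Gamma|J|$ of the properties. □

## 6. Algorithm for Encoding a Formula

A *label cover* instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling of the vertices satisfies the edge $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labeling. We use the following result.

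**THEOREM 3** (Moshkovitz and Raz [16]). *There are a constant $c_0$ and a function $\mu(n)=n^{1+o(1)}$ such that, for $0<\zeta\le1/2$, a 3-CNF formula of size $n$ can be transformed into a label cover instance with*

$$|E|\le\mu(n)\zeta^{-c_0},\qquad\log_2|\Sigma_U|\le\zeta^{-c_0},\qquad|\Sigma_V|\le\zeta^{-c_0}.$$

*The value is 1 if the formula is satisfiable, and at most $\zeta$ otherwise. The transformation takes time polynomial in $n$ and $2^{\zeta^{-c_0}}$.*

We may assume that $\mu(n)\ge n$. Put

$$t=\lceil c_1\ln(1/\gamma)\rceil,\qquad\Gamma=2600\,t/\gamma,\qquad\zeta=1/(40\Gamma),\qquad k=\lceil\zeta^{-c_0}\rceil .$$

We have $\ln k=O(\ln t+\ln(1/\gamma))$ and $\gamma\le1/2$. So the absolute constant $c_1$ can be fixed in such a way that $t\ge1000$ and $4k^2\le e^{t/100}$ for all $\gamma$. The numbers $2^t$, $\Gamma$ and $k$ are then bounded by fixed powers of $1/\gamma$.

Take $c$ large enough that $\gamma^c\le\gamma/(200tk)$. Then (4) implies

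$$k\mu(n)\le\frac{\gamma m^{-\gamma}\ln N}{200\,t}.$$

Thus Proposition 8 applies and gives $|J|\ge k\mu(n)$. The advice consists of the parameters, the sets $T$ and $J$, the tests, and the maps $f_i$.

ALGORITHM

*Step 1.* Transform the formula by Theorem 3, and regard $\Sigma_V$ as a subset of $[k]$. Note that $|E|\le|J|$.

*Step 2.* Put $\nu=\lfloor|J|/|E|\rfloor$. Assign to the vertices $v\in V$ disjoint sets $J_v\subset J$ with $|J_v|=\nu\deg(v)$.

*Step 3.* For every $u\in U$, every sequence of edges $e_1=(u,v_1),\dots,e_k=(u,v_k)$, with repetitions allowed, and all indices $i_1\in J_{v_1},\dots,i_k\in J_{v_k}$, form the requirement

$$\bigvee_{\alpha\in\Sigma_U}\ \bigwedge_{r=1}^{k}Q_{i_r,\,\pi_{e_r}(\alpha)}. \tag{7}$$

*Step 4.* Convert each requirement into clauses by Proposition 4. Add the clauses $\{i\}$ for $i\in T$, and output the resulting family $\Psi$.

*Proof of Theorem 2.* There are at most $(|E||J|)^k\le m^{2k}$ requirements. Each is a monotone function of at most $kt^22^t$ tests, and it can be evaluated by inspecting at most $2^k$ labels. Since $n\le m$, the advice and the running time are bounded by $m^{\gamma^{-c}}$ when $c$ is large enough.

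Suppose that the formula is satisfiable, and take a labeling of value 1. For $i\in J_v$ let $\sigma_i$ be the label of $v$, and choose the other $\sigma_i$ arbitrarily. By Proposition 8, some $S\in\mathcal S_T$ has all the properties $Q_{i\sigma_i}$. It fulfills (7) with $\alpha$ equal to the label of $u$. Hence it satisfies $\Psi$.

Conversely, let $S\in\mathcal S$ satisfy $\Psi$, so that $S\in\mathcal S_T$. The *list* of an index $i\in J$ is the set of all $\sigma$ such that $S$ has the property $Q_{i\sigma}$. For each $v\in V$ choose an index $i(v)\in J_v$ with a shortest list, and call this list $\Lambda_v$. By Proposition 8,

$$\sum_{v\in V}\nu\deg(v)\,|\Lambda_v|\le\Gamma|J|\le2\Gamma\nu|E|.$$

So at most a quarter of the edges $(u,v)$ have $|\Lambda_v|>8\Gamma$.

Say that a label $\alpha$ *fits* the edge $e=(u,v)$ if $\pi_e(\alpha)\in\Lambda_v$. We claim that each $u$ has a label that fits at least half of its edges. Otherwise, draw $k$ edges at $u$ independently and uniformly. The probability that some label fits them all is less than $|\Sigma_U|2^{-k}\le1$. So some sequence of edges, taken with the indices $i(v_r)$, violates (7). This contradiction proves the claim.

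Give each $u$ such a label. At least a quarter of all edges are then fitted and have $|\Lambda_v|\le8\Gamma$. Give each $v$ a uniformly random label from $\Lambda_v\cap\Sigma_V$, or any label if this set is empty. The expected fraction of satisfied edges is at least $1/(32\Gamma)>\zeta$. By Theorem 3 the formula is satisfiable. □

This also completes the proof of Theorem 1. In the corollaries, a *non-uniform reduction* is a many-one reduction computed in polynomial time with polynomial advice. A problem that is NP-hard under such reductions has no polynomial algorithm unless $\mathrm{NP}\subset\mathrm{P/poly}$.

**COROLLARY 1.** *Let $\mathbf R_1,\mathbf R_2,\dots$ be any nondegenerate followers such that $\mathbf R_l$ has encoding length polynomial in $l$ and at least $2^l$ pieces. Feasibility of* (**P**)*, with a follower from this sequence and no additional leader variables, is NP-hard under non-uniform reductions. This includes sequences with $p=1$.*

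*Proof.* Choose an integer $a\ge1$ with $m\le l^a$ for $l\ge2$, and put $\gamma=1/(2a)$. Then $m^{-\gamma}\ln N\ge\sqrt l\,\ln2$. For large $n$, condition (4) holds with $l=n^4$. Include $\mathbf R_l$ in the advice. Since $\gamma$ is constant, the reduction of Theorem 1 is polynomial. □

**COROLLARY 2.** *Let $Z_1,Z_2,\dots$ be any simple polytopes, where $Z_l$ is given by facet inequalities of encoding length polynomial in $l$. Let $V_l$ be any set of at least $2^l$ vertices of $Z_l$. Deciding whether a given polyhedron in the space of $Z_l$ contains a point of $V_l$ is NP-hard under non-uniform reductions.*

*Proof.* The sets of slack inequalities at the vertices of a simple polytope are distinct and have equal size. The positive slacks have polynomial encoding length. Apply Theorem 2 with the parameters of Corollary 1, and use the inequalities (5). □

For example, $V_l$ may be the set of vertices visited in an exponentially long run of the simplex method on $Z_l$, under any pivot rule.

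For smaller $N$ we use a weak form of the non-uniform exponential time hypothesis (cf. [9]), required at all large lengths:

**(H)** *For every $\epsilon>0$ and all sufficiently large $n$, satisfiability of 3-CNF formulas of size $n$ has no Boolean circuit with $2^{n^{1-\epsilon}}$ gates.*

Below, a circuit may depend arbitrarily on the follower, and its input is the system (2). Quasi-polynomial in $z$ means at most $2^{(\log z)^{O(1)}}$.

**COROLLARY 3.** *Assume* (H). *There is an absolute constant $c'$, and for each $\epsilon\in(0,1)$ a number $b$, such that the following holds. Let a nondegenerate follower have $L\ge4$ and $\ln N\ge(\log_2L)^b$. Then every circuit that decides feasibility of* (**P**) *for all systems* (2) *of length at most $2^{(\log_2L)^{c'}}$ has at least*

$$\exp\big((\ln N)^{1-\epsilon}\big)$$

*gates. Consequently, a class of nondegenerate followers admits circuits of size quasi-polynomial in the length of* (**P**) *if and only if $N$ is quasi-polynomial in $L$ on this class.*

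*Proof.* Put $\gamma=1/\lceil\log_2L\rceil$. Then $m^{-\gamma}\ge1/2$, and the reduction of Theorem 1 runs in time $2^{(\log_2L)^{c'}}$ for an absolute constant $c'$. Let $n=\lceil(\ln N)^{1-\epsilon/2}\rceil$. If $b$ is large enough, then $n$ is large, condition (4) holds, and the reduction has a circuit with at most $\exp((\ln N)^{1-\epsilon})$ gates.

A circuit for feasibility of the same size would thus decide satisfiability with at most $2\exp((\ln N)^{1-\epsilon})$ gates. This is less than $2^{n^{1-\epsilon/4}}$, contrary to (H).

For the last assertion, take $\epsilon=1/2$. Circuits of quasi-polynomial size force $\ln N\le(\log L)^{O(1)}$. Conversely, Proposition 1 gives circuits whose size is $N$ times a polynomial in the length of (**P**). □

COMMENTS

(i) The constraints (5) depend on $x$ only through $A_2x$. Thus none of the hardness lies in the leader's directions that are factored out in [22].

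(ii) The lower bounds remain valid if the leader is allowed additional variables. The argument does not cover degenerate followers whose sets $S_j$ have different sizes, because Proposition 6 then fails.

(iii) Corollary 3 does not separate polynomial from quasi-polynomial values of $N$. We do not know whether the classification extends to that scale for leaders without auxiliary variables.

## 7. Illustrative Examples

**I. Rank two with one piece.** The follower in the example of [22] minimizes $-4y_1+y_2$ subject to

$$-2x_1+y_1-y_2\le-2.5,\qquad x_1-3x_2+y_2\le2,\qquad y\ge0.$$

Whenever this program is feasible, its solution is $y=(x_1+3x_2-0.5,\ 2-x_1+3x_2)$. Hence $\varphi(x)=4-5x_1-9x_2$ and $N=1$. The quotient space has dimension three, but (**P**) is a single linear program for every leader.

**II. Rank one with $2^l$ pieces.** The following follower is a linear programming form of the sawtooth construction in [23]. With $y_0=x$, it minimizes $-\sum_{i=1}^l4^{-i}y_i$ subject to

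$$y_i\le2y_{i-1},\qquad y_i\le2-2y_{i-1},\qquad y_i\ge0\qquad(i=1,\dots,l).$$

Let $\Theta(u)=\min\{2u,2-2u\}$, and let $-\psi_l$ be the value function on $X=[0,1]$. Then $\psi_0=0$ and

$$\psi_l(u)=\max_{0\le v\le\Theta(u)}\frac{v+\psi_{l-1}(v)}4.$$

By induction, all slopes of $\psi_l$ lie in $(-1,1)$ and the unique maximizer is $v=\Theta(u)$. So the response is $y_i=\Theta(y_{i-1})$.

Unless $x$ is a multiple of $2^{-l}$, exactly one of the two upper bounds on each $y_i$ is active, and no other constraint is. All $2^l$ patterns occur. The follower is therefore nondegenerate with $N=2^l$, and Corollary 1 applies. Here the encoding is visible directly. The two upper bounds on $y_i$ act as a Boolean variable and its negation, and each clause of a formula becomes one inequality (5). Sections 4 and 5 supply a substitute for such pairs when a follower has none.

This example also shows that Corollary 1 would be false if (2) could not involve $y$. In that case the leader minimizes some $\sum_{i=0}^la_iy_i$ over an interval of values of $x$.

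On the whole of $[0,1]$ we have $y_0=y_1/2$ or $y_0=1-y_1/2$, and the first value never exceeds the second. The sign of $a_0$ thus selects the better one, whatever $y_1$ is. Substituting it eliminates $y_0$, and $l$ such steps solve the problem. A general interval splits into at most $2l$ dyadic intervals, to which the same elimination applies, and at most two segments on which the objective is linear. For this follower the problem is therefore polynomial when the leader's constraints involve only $x$, and NP-hard when they may involve $y$.
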